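# Quantized Divergence Rates of the Projected Extragradient Method for Smooth Convex Programming over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun proved that the projected extragradient method with backtracking converges if the Lagrangian of a convex program has a saddle point, and is unbounded otherwise. We determine how it diverges when the data are $C^\infty$, the ground set is polyhedral and the optimal set is nonempty and bounded. Such a program without a saddle point has an order $N$, which is an even integer or $\infty$. Let $t_k$ be the sum of the first $k$ step sizes. If $N$ is finite, the iterates divided by $t_k^{(N-1)/(2N-1)}$ converge to a nonzero limit that does not depend on the starting point or the parameters. If $N=\infty$, their growth exponent in $t_k$ is $1/2$. For $C^\infty$ programs over a polytope, the only exponents of divergence are therefore $1/3,\,3/7,\,5/11,\dots,1/2$ and, for infeasible programs, $1$. Over a polytope, Lipschitz gradients already suffice for a test of the existence of a saddle point that is correct at all sufficiently late iterations.

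**Keywords:** convex programming; saddle points; extragradient; unbounded multipliers; value function; rate of divergence.

## 1 Introduction

We study the convex program
$$\min\{f(x)\mid x\in X,\ g_i(x)\le 0,\ 1\le i\le m\}. \tag{CP}$$
Here $X\subset\mathbb R^n$ is nonempty, closed and convex, and $f,g_1,\dots,g_m$ are convex and at least $C^1$ on $\mathbb R^n$. Write $G=(g_1,\dots,g_m)^T$, let $G_+$ be its positive part, and put
$$D=X\times\mathbb R^m_+,\qquad L(x,y)=f(x)+\langle y,G(x)\rangle,\qquad T=(\nabla_xL,\,-\nabla_yL).$$
The operator $T$ is continuous and monotone on $D$. We denote the optimal value by $p^*$, the optimal set by $S$, and the set of saddle points of $L$ over $D$ by $D^*$. The last set is empty even for a problem as simple as $\min\{x\mid x^2\le0\}$.

**Definition 1.1.** *Problem (CP) is* smooth *if $f,g_1,\dots,g_m$ are $C^\infty$. It satisfies* condition (A) *if $X$ is a polyhedron, $S$ is nonempty and bounded, and $D^*=\emptyset$.*

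When $X$ is a polytope, (A) holds for every feasible program without a saddle point.

Sun [18] added a backtracking rule to Korpelevich's extragradient method [9]. He showed that the iterates $u^k=(x^k,y^k)$ converge to a saddle point if one exists, and are unbounded if none exists. Recent refinements of the method [17, 19] concern the first alternative. For the second, Sun suggested stopping when $\|u^k\|$ exceeds a large threshold. To interpret such a test, one needs to know how slowly the iterates can diverge.

The classical tool for diverging iterations is Pazy's theorem [11], which identifies their linear drift. It underlies infeasibility detection in splitting methods [2, 15]; see [1] for the augmented Lagrangian method. Under (A) this drift is zero, so it gives neither a rate nor a direction. For general nonexpansive iterations the direction need not even converge [14].

The aim of this paper is to describe the second alternative for smooth programs satisfying (A). We attach to such a program an *order* $N\in\{2,4,6,\dots\}\cup\{\infty\}$. Let $t_k$ be the sum of the first $k$ step sizes. For finite $N$ we prove that
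$$\frac{u^k}{t_k^{(N-1)/(2N-1)}}\longrightarrow(0,y^\infty)\ne0, \tag{1.1}$$
where $y^\infty$ depends only on the program and certifies that Slater's condition fails. For $N=\infty$ the growth exponent is $1/2$ (Theorem 5.2). With only locally Lipschitz gradients, (A) still forces $\max_{j\le k}\|u^j\|\ge ct_k^{1/3}$ for large $k$ (Theorem 5.3).

Behind (1.1) is a theorem on the programs themselves. For a smooth program satisfying (A), relaxing the constraints by $\varepsilon$ lowers the optimal value either by $(A+o(1))\varepsilon^{1/N}$, with $A>0$ and $N$ an even integer, or by more than every positive power of $\varepsilon$ (Theorem 3.1).

The closest earlier results that we know are the following. Gale [7] showed that a multiplier exists exactly when the decrease is $O(\varepsilon)$. Square-root expansions are available under second-order conditions [4]. Error bounds hold with exponents $2^{-d}$ for convex quadratic systems [20], and with exponents depending on degree and dimension for convex polynomial systems [5]. Theorem 3.1 needs no algebraic, analytic or second-order hypothesis.

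## 2 Preliminaries and Several Lemmas

The letters $c,C$ denote positive constants that may change from line to line, and $\mathbf 1=(1,\dots,1)^T$. The value function
$$v(b)=\inf\{f(x)\mid x\in X,\ G(x)\le b\}$$
is convex and nonincreasing, and $v(0)=p^*$.

**Lemma 2.1.** *Let $S$ be nonempty and bounded.*

(i) *If $x^l\in X$, $G_+(x^l)\to0$ and $\limsup f(x^l)\le p^*$, then $\operatorname{dist}(x^l,S)\to0$.*

(ii) *For some $\varepsilon_0>0$ the set $X_0=\{x\in X\mid f(x)\le p^*,\ G(x)\le\varepsilon_0\mathbf 1\}$ is compact. The value $v(b)$ is attained in $X_0$ for $0\le b\le\varepsilon_0\mathbf 1$, and $p^*-v(\varepsilon\mathbf 1)\le C\varepsilon$ for $\varepsilon\ge\varepsilon_0$.*

*Proof.* Fix $x^*\in S$. If $\operatorname{dist}(x^l,S)\ge\delta>0$ along a subsequence, choose a point of $[x^*,x^l]$ at distance exactly $\delta$ from $S$. These points are bounded, and by convexity their cluster points are optimal, a contradiction. This proves (i), which gives the compactness of $X_0$ and the attainment. The last bound follows from the convexity of $v$. □

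For $\lambda>0$ define the regularized path $z_\lambda=(x_\lambda,y_\lambda)$ by
$$x_\lambda=\arg\min_{x\in X}\Big\{f(x)+\frac\lambda2\|G_+(x)\|^2+\frac{\|x\|^2}{2\lambda}\Big\},\qquad y_\lambda=\lambda G_+(x_\lambda). \tag{2.1}$$
The optimality condition for (2.1) and the definition of $y_\lambda$ give
$$\langle T(z_\lambda)+z_\lambda/\lambda,\ u-z_\lambda\rangle\ge0,\qquad\forall u\in D. \tag{2.2}$$

**Lemma 2.2.** *If $S$ is nonempty and bounded, then $\operatorname{dist}(x_\lambda,S)\to0$ and $\|z_\lambda\|=o(\sqrt\lambda)$ as $\lambda\to\infty$.*

*Proof.* Comparison with $x^*\in S$ in (2.1) yields
$$f(x_\lambda)+\frac{\|z_\lambda\|^2}{2\lambda}\le p^*+\frac{\|x^*\|^2}{2\lambda}.$$
By Lemma 2.1 (ii), $f\ge p^*-C(1+\|G_+\|)$ on $X$. Hence $G_+(x_\lambda)\to0$, and Lemma 2.1 (i) gives the first claim. Then $f(x_\lambda)\to p^*$, and the displayed inequality gives the second. □

Given a basis of a finite-dimensional space and weights $\omega_j>0$, the *dilation* $\Delta_\varepsilon$ multiplies the $j$-th coordinate by $\varepsilon^{\omega_j}$. The *weight* of a monomial $\prod_j\xi_j^{n_j}$ is $\sum_jn_j\omega_j$.

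**Lemma 2.3.** *Let $\varphi$ be $C^\infty$, let $a>0$, and suppose that $\varphi(\Delta_\varepsilon\xi)=O(\varepsilon^a)$ as $\varepsilon\downarrow0$ for each $\xi$. Then every term of the Taylor series of $\varphi$ at $0$ has weight at least $a$. Moreover, $\varepsilon^{-a}\varphi(\Delta_\varepsilon\xi)$ converges, uniformly on bounded sets, to the sum of the terms of weight $a$.*

*Proof.* Take a Taylor polynomial that contains all terms of weight at most $a$ and whose remainder at $\Delta_\varepsilon\xi$ is $o(\varepsilon^a)$, uniformly for bounded $\xi$. If the least weight present were below $a$, the hypothesis would fail at any $\xi$ where the terms of that weight have a nonzero sum. □

The next lemma compares a smooth convex function with a sum of even powers. For functions that vanish to finite order on every line, it goes back to Schulz [16], whose flag of subspaces we use. We also have to allow flat directions.

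**Lemma 2.4.** *Let $h:\mathbb R^n\to[0,\infty)$ be convex and $C^\infty$, with $h(0)=0$. There is a possibly empty sum $\Pi(x)=\sum_j\ell_j(x)^{\mu_j}$, with linear forms $\ell_j$ and even integers $\mu_j\ge2$, such that:*

(i) *$h(x)\ge c\,\Pi(x)$ near $0$;*

(ii) *$h(x)\le C_M(\Pi(x)+\|x\|^M)$ for every integer $M\ge1$ and all $\|x\|\le1$;*

(iii) *$|\langle\nabla h(x),w\rangle|\le C_M\|w\|(\Pi(x)+\|x\|^M)$ for the same $M$ and $x$, whenever $\Pi(w)=0$.*

*Each $\mu_j$ is the order of vanishing of $h$ on some line through $0$.*

*Proof.* Let $\operatorname{ord}(d)$ be the order of vanishing of $\tau\mapsto h(\tau d)$ at $0$. Since $h\ge0$, it is even or infinite. The sets $V_p=\{d\mid\operatorname{ord}(d)\ge p\}$ are nested subspaces, because
$$0\le h(\tau(d+d'))\le\tfrac12h(2\tau d)+\tfrac12h(2\tau d').$$
Choose a basis $e_1,\dots,e_n$ such that each $V_p$ is spanned by those $e_j$ with $\mu_j:=\operatorname{ord}(e_j)\ge p$. Let $\ell_j$ be the coordinates and $\Pi=\sum_{\mu_j<\infty}\ell_j^{\mu_j}$. The zero set of $\Pi$ is $V_\infty$. Jensen's inequality $h(x)\le\frac1n\sum_jh(n\ell_j(x)e_j)$ proves (ii).

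Give the $j$-th coordinate the weight $1/\mu_j$ if $\mu_j<\infty$, and an arbitrary weight $\kappa>0$ otherwise. By (ii), Lemma 2.3 applies with $a=1$. Letting $\kappa\downarrow0$, we see that every monomial $\prod\ell_j^{n_j}$ in the Taylor series of $h$ satisfies
$$\sum_{\mu_j<\infty}n_j/\mu_j\ge1.$$
Such a monomial is $O(\Pi)$ on the unit ball, since $|\ell_j|\le\Pi^{1/\mu_j}$ for finite $\mu_j$. Differentiation along $V_\infty$ preserves the displayed property. Taylor's formula for $\langle\nabla h,w\rangle$ therefore proves (iii).

Let $W$ be the span of the $e_j$ with $\mu_j<\infty$. On $W$, the functions $\varepsilon^{-1}h(\Delta_\varepsilon\xi)$ converge locally uniformly to a nonnegative convex polynomial $Q$. Its zero set is convex and contains $0$. It is a subspace, because a polynomial that vanishes on a segment vanishes on the whole line. It is also invariant under the dilations.

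If this subspace were nontrivial, it would contain an eigenvector $d$ of $\Delta_2$, that is, a nonzero combination of vectors $e_j$ with one common finite order $\mu$. Then $h(\tau d)=o(\tau^\mu)$, contrary to the choice of the basis. So $Q>0$ on the compact set $W\cap\{\Pi=1\}$, and hence $h\ge c\,\Pi$ near $0$ in $W$.

Finally, write $x=x'+w$ with $x'\in W$ and $w\in V_\infty$. For large $M$ we have $\|x'\|^M\le C\,\Pi(x')$ near $0$. Convexity and (iii) give
$$h(x)\ge h(x')+\langle\nabla h(x'),w\rangle\ge(c-C\|w\|)\,\Pi(x').$$
Since $\Pi(x')=\Pi(x)$, this proves (i). □

## 3 The Order of a Smooth Convex Program

Throughout this section, (CP) is smooth and satisfies (A). We first work at one point of $S$, which is taken as the origin until the end of Lemma 3.4.

Put $g_0=f-p^*$, and describe $X$ by finitely many affine inequalities $g_i\le0$ with indices $i>m$. Let $\chi_i=1$ for $1\le i\le m$ and $\chi_i=0$ otherwise. For $i$ in the active set $I=\{i\ge0\mid g_i(0)=0\}$, write
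$$g_i(x)=\langle a_i,x\rangle+h_i(x),\qquad a_i=\nabla g_i(0).$$
Let $\Pi_i=\sum_j\ell_{ij}^{\mu_{ij}}$ be given by Lemma 2.4 for $h_i$. Define linear slacks and a polyhedral cone by
$$\sigma_i(x,\rho)=\chi_i\rho-\langle a_i,x\rangle,\qquad K=\{(x,\rho)\mid\rho\ge0,\ \sigma_i(x,\rho)\ge0\ \ \forall i\in I\}.$$

Cut $K$ into finitely many polyhedral cones according to the signs of all the forms $\ell_{ij}$. Choose finitely many generators $r=(x_r,\rho_r)$ for each piece, and let $\mathcal R$ be the set of all of them. Every point of $K$ then has a representation without cancellation:
$$(x,\rho)=\sum_{r\in\mathcal R}\nu_rr,\qquad\nu_r\ge0,\qquad|\ell_{ij}(x)|=\sum_{r\in\mathcal R}\nu_r|\ell_{ij}(x_r)|. \tag{3.1}$$
Let $E$ be the span of the vectors $x_r$.

For $1\le i\le m$, the slack $\sigma_i$ is positive at $(0,1)\in K$. The slack $\sigma_0$ is also positive somewhere on $K$. Otherwise the origin would minimize $f$ on $X$, and $y=0$ would be a multiplier. Thus a slack that vanishes on all of $K$ belongs to an affine inequality of $X$, which then holds on all of $E$. We delete these indices from $I$, leaving $K$ unchanged. For points of $E$ near the origin, only the constraints that remain in $I$ need to be checked.

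We now define numbers $N(r),N_i\in\{1,2,\dots\}\cup\{\infty\}$ by the equations
$$N_i=\max_{r:\ \sigma_i(r)>0}N(r),\qquad
N(r)=\begin{cases}1,&\rho_r>0,\\ \min\{\mu_{ij}N_i\mid\ell_{ij}(x_r)\ne0\},&\rho_r=0,\end{cases} \tag{3.2}$$
where $\min\emptyset=\infty$. These are shortest-path equations of the kind studied by Knuth [8]. To obtain a solution, start with all unknowns equal to $\infty$ and apply the right-hand sides repeatedly. The values never increase, so they stabilize. **Every finite value is $1$ or even.**

Call $(x,\rho)$ *admissible* if $x\in X$, $f(x)\le p^*$, $G(x)\le\rho\mathbf 1$, $0<\rho\le1$, and $x$ lies in a fixed small ball about the origin on which Lemma 2.4 (i) holds for every $h_i$. In that case $(x,\rho)\in K$ and
$$c\,\Pi_i(x)\le h_i(x)\le\sigma_i(x,\rho),\qquad i\in I. \tag{3.3}$$

**Lemma 3.1.** *For admissible $(x,\rho)$ represented as in (3.1),*
$$\nu_r\le C\rho^{1/N(r)}\ \text{ if }N(r)<\infty,\qquad\sigma_i(x,\rho)\le C\rho^{1/N_i}\ \text{ if }N_i<\infty.$$

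*Proof.* The bound for $\sigma_i$ follows from the bounds for those $\nu_r$ with $N(r)\le N_i$. We prove the latter by induction on $N(r)$. If $\rho_r>0$, then $\nu_r\le\rho/\rho_r$. Otherwise $N(r)=\mu_{ij}N_i$ for some $i,j$ with $\ell_{ij}(x_r)\ne0$. Since $N_i<N(r)$, the induction hypothesis, (3.1) and (3.3) give
$$(\nu_r|\ell_{ij}(x_r)|)^{\mu_{ij}}\le\Pi_i(x)\le C\sigma_i(x,\rho)\le C\rho^{1/N_i}.\qquad\square$$

These bounds can all be attained at once. Choose $\kappa>0$ smaller than $1/N(r)$ for every finite $N(r)$. Put $\omega(r)=1/N(r)$ and $\omega_i=1/N_i$, replacing $1/\infty$ by $\kappa$. Fix an integer $M\ge\max\{2,1/\kappa\}$.

If $\langle a_i,x_r\rangle\ne0$, then $\rho_r>0$ or $\sigma_i(r)>0$, so $\omega(r)\ge\omega_i$. If $\ell_{ij}(x_r)\ne0$, then (3.2) gives $\mu_{ij}\omega(r)\ge\omega_i$. Consequently, as $\varepsilon\downarrow0$,
$$x=\sum_r\nu_rx_r,\quad|\nu_r|=O(\varepsilon^{\omega(r)})\quad\Longrightarrow\quad|\langle a_i,x\rangle|+\Pi_i(x)+\|x\|^M=O(\varepsilon^{\omega_i}). \tag{3.4}$$

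**Lemma 3.2.** *There is $\gamma>0$ such that, for all small $\varepsilon>0$, the point $d_\varepsilon=\gamma\sum_r\varepsilon^{\omega(r)}x_r$ satisfies*
$$g_i(d_\varepsilon)\le\chi_i\varepsilon-c\,\varepsilon^{\omega_i},\qquad i\in I.$$

*Proof.* Generators with $\rho_r>0$ have $\omega(r)=1$, and some generator with $\sigma_i(r)>0$ has $\omega(r)=\omega_i$. Hence
$$\langle a_i,d_\varepsilon\rangle\le\gamma(C\chi_i\varepsilon-c\,\varepsilon^{\omega_i}).$$
For $\gamma\le1$, Lemma 2.4 (ii) and (3.4) give $h_i(d_\varepsilon)\le C\gamma^2\varepsilon^{\omega_i}$, with $C$ independent of $\gamma$. Take $\gamma$ small. □

The next lemma passes from one sequence of scales to all small scales.

**Lemma 3.3.** *Let $N_0<\infty$ and $\varepsilon_l\downarrow0$. Suppose that $x^l\in X$, $x^l\to0$, $f(x^l)\le p^*$ and $G(x^l)\le\varepsilon_lb^l$, where $b^l\to b\in\mathbb R^m_+$. Suppose also that $(p^*-f(x^l))/\varepsilon_l^{1/N_0}\to A$. Then, for each $\tau\in(0,1)$ and all sufficiently small $\varepsilon>0$,*
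$$v(\varepsilon(b+\tau\mathbf 1))\le p^*-(1-\tau)A\,\varepsilon^{1/N_0}.$$

*Proof.* Go through the $x_r$ in order of increasing weight $\omega(r)$, keeping each one that is independent of those already kept. This gives a weighted basis of $E$, with dilations $\Delta_\varepsilon$. Every $x_r$ is a combination of basis vectors of weight at most $\omega(r)$. Therefore $\Delta_\varepsilon^{-1}(\varepsilon^{\omega(r)}x_r)$ stays bounded as $\varepsilon\downarrow0$. By (3.4) and Lemmas 2.3 and 2.4 (ii), there are polynomials $\hat g_i$ such that
$$\varepsilon^{-\omega_i}g_i(\Delta_\varepsilon\xi)\to\hat g_i(\xi)\quad\text{locally uniformly on }E. \tag{3.5}$$

For a suitable $C$ and large $l$, the pair $(x^l,C\varepsilon_l)$ is admissible. Use (3.1) to write $x^l=q^l+w^l$, where $q^l$ collects the generators with finite $N(r)$. By Lemma 3.1, $\Delta_{\varepsilon_l}^{-1}q^l$ is bounded, and we may assume that it converges to some $\xi$. Also $\|q^l\|=o(\varepsilon_l^\kappa)$, so $w^l\to0$.

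If $N_i=\infty$, then $\hat g_i(\xi)=\lim\varepsilon_l^{-\kappa}g_i(q^l)=0$.

If $N_i<\infty$, then by (3.2) every generator with $N(r)=\infty$ has $\rho_r=0$, $\sigma_i(r)=0$ and $\ell_{ij}(x_r)=0$ for all $j$. Thus $\langle a_i,w^l\rangle=0$ and $\Pi_i(w^l)=0$. Convexity, Lemma 2.4 (iii) and (3.4) now give
$$g_i(q^l)\le g_i(x^l)-\langle\nabla h_i(q^l),w^l\rangle=g_i(x^l)+o(\varepsilon_l^{\omega_i}).$$
So $\hat g_i(\xi)\le\liminf\varepsilon_l^{-\omega_i}g_i(x^l)$.

Put $b_i=0$ for $i>m$. By (3.5), the two cases show that, as $\varepsilon\downarrow0$,
$$g_0(\Delta_\varepsilon\xi)\le(-A+o(1))\varepsilon^{\omega_0},\qquad g_i(\Delta_\varepsilon\xi)\le\varepsilon b_i+o(\varepsilon^{\omega_i})\quad(i\in I\setminus\{0\}).$$
At the point $(1-\tau)\Delta_\varepsilon\xi+\tau d_\varepsilon$, the negative terms of Lemma 3.2 absorb these errors. For small $\varepsilon$ this point lies in $X$ and satisfies $G\le\varepsilon(b+\tau\mathbf 1)$ and $g_0\le-(1-\tau)A\varepsilon^{\omega_0}$. □

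When $N_0=\infty$ we use the following substitute.

**Lemma 3.4.** *Let $N_0=\infty$ and $0<\delta<1/2$. If $(x,\rho)$ is admissible and sufficiently close to $(0,0)$, there is $x'\in X$ with*
$$\|x'\|\le1,\qquad G(x')\le\rho^{1-\delta}\mathbf 1,\qquad f(x')\le f(x)-\rho^\delta.$$

*Proof.* Choose $\kappa<\delta/(2N(r))$ for every finite $N(r)$. Some generator has $N(r)=1$, so $2\kappa<\delta$. Put
$$\varepsilon=\rho^{1-\delta},\qquad\tau=\rho^\kappa,\qquad x'=x+\tau d_\varepsilon\in E.$$

Suppose first that $N_i=\infty$, as is the case for $i=0$. The vectors $\varepsilon^{-\kappa}d_\varepsilon$ tend to $w=\gamma\sum_{N(r)=\infty}x_r$, and $\langle a_i,w\rangle<0$. By the mean value theorem,
$$g_i(x')\le g_i(x)-c\,\tau\varepsilon^\kappa\le g_i(x)-\rho^\delta.$$

Now let $N_i<\infty$. The function $\psi(a)=h_i(ax)$ is nonnegative and nondecreasing for $a\ge0$. Its $M$-th derivative is bounded on $[0,2]$, uniformly in $x$. Put $\tau'=\tau/(1-\tau)$. The $M$-th backward difference of $\psi$ at $1+\tau'$ with step $\tau'$ is $O(\tau^M)$, and all its other nodes lie in $[0,1]$. Together with (3.3) and Lemma 3.1, this yields
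$$h_i\Big(\frac x{1-\tau}\Big)\le2^Mh_i(x)+C\tau^M\le C\rho^{\omega_i}.$$
Since $x'=(1-\tau)\frac{x}{1-\tau}+\tau d_\varepsilon$ and $\langle a_i,x\rangle\le\chi_i\rho$, convexity and Lemma 3.2 give
$$g_i(x')\le\chi_i(\rho+\tau\varepsilon)+C\rho^{\omega_i}-c\,\rho^{\kappa+(1-\delta)\omega_i}.$$
As $\kappa<\delta\omega_i$, the right-hand side is at most $\chi_i\varepsilon$ for small $\rho$. □

We return to the original coordinates.

**Theorem 3.1.** *For a smooth program satisfying (A), exactly one of the following holds.*

(i) *There is an even integer $N\ge2$ such that, for every $b\in\mathbb R^m$ with positive components, the limit*
$$\lim_{\varepsilon\downarrow0}\frac{p^*-v(\varepsilon b)}{\varepsilon^{1/N}}$$
*exists and lies in $(0,\infty)$.*

(ii) *For every $a>0$, $(p^*-v(\varepsilon\mathbf 1))/\varepsilon^a\to\infty$ as $\varepsilon\downarrow0$. In this case we put $N=\infty$.*

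We call $N$ the *order* of (CP).

*Proof.* Carry out the preceding construction at any $\hat x\in S$. Lemma 3.2 gives $p^*-v(\varepsilon\mathbf 1)\ge c\,\varepsilon^{\omega_0}$ for small $\varepsilon$. If $N_0=\infty$, then $\omega_0=\kappa$ can be arbitrarily small, and (ii) follows.

Let $N_0<\infty$, and let $x\in X_0$ attain $v(\varepsilon\mathbf 1)$. For a fixed small $\tau>0$, the pair $(\tau(x-\hat x),\varepsilon)$ is admissible. Convexity and Lemma 3.1 give
$$\tau(p^*-f(x))\le\sigma_0(\tau(x-\hat x),\varepsilon)\le C\varepsilon^{1/N_0}.$$
Hence
$$c\,\varepsilon^{1/N_0}\le p^*-v(\varepsilon\mathbf 1)\le C\varepsilon^{1/N_0}\quad\text{for small }\varepsilon. \tag{3.6}$$
In both cases $N_0$ is determined by $v$. It therefore has the same value $N$ at all points of $S$.

If $N=1$, then (3.6) and convexity give $v(b)\ge p^*-C\|b\|$ for all $b\in\mathbb R^m$. So $v$ has a subgradient $-y$ at $0$ [12, Theorem 23.3]. Then $y\ge0$ and $L(\cdot,y)\ge p^*$ on $X$, so $(\hat x,y)\in D^*$, contrary to (A). Thus a finite $N$ is even.

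It remains to prove that the limit in (i) exists. By (3.6), the upper limit $A$ lies in $(0,\infty)$. Take a sequence $\varepsilon_l\downarrow0$ realizing it, and points attaining $v(\varepsilon_lb)$. By Lemma 2.1, a subsequence of these points converges to a point of $S$, at which we apply Lemma 3.3. Since $b+\tau\mathbf 1\le(1+C\tau)b$, the lower limit is at least $(1-\tau)(1+C\tau)^{-1/N}A$. Let $\tau\downarrow0$. □

**Remark 3.1.** *Real-analytic data have finite order.* Suppose that $N_0=\infty$, and take $w$ from the proof of Lemma 3.4. Each $g_i$ with $N_i<\infty$ vanishes to infinite order along $w$, hence identically on that line. The other $g_i$, $i\in I$, including $g_0$, decrease along $w$. This contradicts optimality.

Following (3.2) downwards from $N_0$ visits distinct indices in $\{1,\dots,m\}$, because the values $N_i$ strictly decrease. For polynomial data of degree at most $d$, the order is therefore a product of at most $m$ even integers not exceeding $d$. For quadratic data it is one of $2,4,8,\dots,2^m$.

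**Theorem 3.2.** *Let (CP) be smooth, satisfy (A) and have finite order $N$. Put $\theta=(N-1)/(2N-1)$. Then $z_\lambda/\lambda^\theta\to(0,b^*)$ as $\lambda\to\infty$, where $b^*\in\mathbb R^m_+\setminus\{0\}$ and $\langle b^*,G(x)\rangle\ge0$ for all $x\in X$.*

*Proof.* Put $\varepsilon=\lambda^{-N/(2N-1)}$, so that $\lambda\varepsilon^2=\varepsilon^{1/N}$ and $\lambda\varepsilon=\lambda^\theta$. Define
$$b_\lambda=\frac{G_+(x_\lambda)}\varepsilon=\frac{y_\lambda}{\lambda^\theta},\qquad F_\lambda(b)=\frac{v(\varepsilon b)-p^*}{\varepsilon^{1/N}}+\frac12\|b\|^2,\qquad\phi_\lambda=\inf_{b\ge0}F_\lambda(b).$$
By (3.6) and the convexity of $v$, for $\lambda\ge1$ and $b\ge0$ we have
$$F_\lambda(b)\ge\tfrac12\|b\|^2-C(\|b\|^{1/N}+\|b\|). \tag{3.7}$$
Testing a small multiple of $\mathbf 1$ shows that $-C\le\phi_\lambda\le-c$ for large $\lambda$. By (3.7), the infimum may be restricted to a fixed bounded set of vectors $b$. Comparing $x_\lambda$ in (2.1) with points of $X_0$ that attain $v(\varepsilon b)$, we obtain
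$$\phi_\lambda\le F_\lambda(b_\lambda)\le\frac{f(x_\lambda)-p^*}{\varepsilon^{1/N}}+\frac12\|b_\lambda\|^2\le\phi_\lambda+\frac C{\lambda\varepsilon^{1/N}}=\phi_\lambda+o(1). \tag{3.8}$$
In particular, $b_\lambda$ is bounded and $f(x_\lambda)<p^*$ for large $\lambda$.

Let $\phi=\liminf\phi_\lambda<0$. By Lemma 2.2, there is a sequence of values $\lambda\to\infty$ along which $\phi_\lambda\to\phi$, $b_\lambda$ tends to some $b^*$, and $x_\lambda$ tends to a point of $S$. By (3.8), Lemma 3.3 applies there with $A=\frac12\|b^*\|^2-\phi$. It gives
$$F_\lambda(b^*+\tau\mathbf 1)\le\phi+C\tau$$
for *all* large $\lambda$, with $C$ independent of $\tau\in(0,1)$.

The strong convexity of $F_\lambda$ implies
$$\tfrac14\|b-b'\|^2\le F_\lambda(b)+F_\lambda(b')-2\phi_\lambda.$$
Hence $\limsup\|b_\lambda-b^*-\tau\mathbf 1\|^2\le4C\tau$, and so $b_\lambda\to b^*$ as $\lambda\to\infty$. Since $\phi<0$, (3.7) and (3.8) exclude $b^*=0$. As $x_\lambda$ is bounded, $z_\lambda/\lambda^\theta\to(0,b^*)$.

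Finally, by (2.2), $x_\lambda$ minimizes $L(x,y_\lambda)+\|x\|^2/(2\lambda)$ over $X$. The minimum is at least $f(x_\lambda)$. Divide by $\lambda^\theta$ and let $\lambda\to\infty$ to get $\langle b^*,G(x)\rangle\ge0$. □

## 4 Algorithm

We use Sun's method without modification. The projection onto $D$ is denoted by $P_D$.

**Algorithm 1** (PEGM [18]). Fix $s>0$, $\beta,\eta\in(0,1)$ and $u^0\in D$. For $k=0,1,2,\dots$:

(i) Let $\alpha_k$ be the first number among $s,\beta s,\beta^2s,\dots$ for which $\bar u^k=P_D(u^k-\alpha_kT(u^k))$ satisfies
$$\alpha_k^2\|T(\bar u^k)-T(u^k)\|^2\le\eta\|\bar u^k-u^k\|^2. \tag{4.1}$$

(ii) Set $u^{k+1}=P_D(u^k-\alpha_kT(\bar u^k))$.

**Remarks on the Algorithm**

(i) For $C^1$ convex data the search in step (i) is finite. If $D^*\ne\emptyset$, then $u^k$ converges to a point of $D^*$. If $D^*=\emptyset$, then $\{u^k\}$ is unbounded [18, Lemma 2.4, Theorems 4.1 and 4.2].

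(ii) We write $u^k=(x^k,y^k)$ and $\bar u^k=(\bar x^k,\bar y^k)$. The following quantities are available during the run:
$$t_k=\sum_{j<k}\alpha_j,\qquad R_k=\max_{j\le k}\|u^j\|,\qquad\tilde x^k=\frac1{t_k}\sum_{j<k}\alpha_j\bar x^j.$$

(iii) The basic estimate in [18] holds at every $z\in D$ in the form
$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-(1-\eta)\|u^k-\bar u^k\|^2-2\alpha_k\langle T(\bar u^k),\bar u^k-z\rangle. \tag{4.2}$$
Indeed, adding the variational inequalities of the two projections gives
$$\begin{aligned}2\alpha_k\langle T(\bar u^k),\bar u^k-z\rangle\le{}&\|u^k-z\|^2-\|u^{k+1}-z\|^2-\|u^k-\bar u^k\|^2-\|u^{k+1}-\bar u^k\|^2\\&+2\alpha_k\langle T(u^k)-T(\bar u^k),u^{k+1}-\bar u^k\rangle.\end{aligned}$$
By (4.1), the last term is at most $\eta\|u^k-\bar u^k\|^2+\|u^{k+1}-\bar u^k\|^2$.

The next lemma needs only $C^1$ data and a closed convex $X$. It adapts the comparison between monotone flows and resolvents [6] and the averaging argument of [10].

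**Lemma 4.1.** *Let $D^*=\emptyset$. Then $t_k\to\infty$, and for all $\lambda>0$,*
$$\|u^{k+1}-z_\lambda\|^2\le\|u^k-z_\lambda\|^2+\frac{2\alpha_k}\lambda\langle z_\lambda,u^k-z_\lambda\rangle+\frac{\alpha_k^2\|z_\lambda\|^2}{(1-\eta)\lambda^2}. \tag{4.3}$$
*For large $k$,*
$$\tfrac15\|z_{t_k}\|\le R_k\le\|u^0\|+C\|z_{t_k}\|. \tag{4.4}$$
*For $k\ge1$ and $x$ in any fixed bounded subset of $X$,*
$$G(\tilde x^k)\le\frac{y^k}{t_k},\qquad f(\tilde x^k)\le f(x)+C(1+R_k)\|G_+(x)\|+\frac C{t_k}. \tag{4.5}$$

*Proof.* Monotonicity and (2.2) give
$$\langle T(\bar u^k),\bar u^k-z_\lambda\rangle\ge-\lambda^{-1}\langle z_\lambda,\bar u^k-z_\lambda\rangle.$$
Insert this in (4.2) and apply Young's inequality to $\langle z_\lambda,\bar u^k-u^k\rangle$. This proves (4.3).

By (4.3), the distance to $z_\lambda$ increases in step $k$ by at most $\alpha_k\|z_\lambda\|/(\lambda\sqrt{1-\eta})$. Hence
$$R_k\le\|u^0\|+\Big(2+\frac{t_k}{\lambda\sqrt{1-\eta}}\Big)\|z_\lambda\|.$$
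Since $R_k\to\infty$, we get $t_k\to\infty$. The choice $\lambda=t_k$ gives the upper bound in (4.4). Summing (4.3) over the first $k$ steps with the same $\lambda$ gives
$$0\le R_k^2+4R_k\|z_\lambda\|-\Big(1-\frac s{(1-\eta)t_k}\Big)\|z_\lambda\|^2,$$
which implies the lower bound.

The first part of (4.5) follows from $y^{j+1}\ge y^j+\alpha_jG(\bar x^j)$ and convexity. For the second, (4.2) with $z=u^0$ and monotonicity give
$$(1-\eta)\|u^j-\bar u^j\|^2\le\|u^j-u^0\|^2+2s\|T(u^0)\|\,\|\bar u^j-u^0\|.$$
Thus $\|\bar u^j\|\le C(1+\|u^j\|)$. Now sum (4.2) with $z=(x,0)$, and use $\langle T(\bar u^j),\bar u^j-z\rangle\ge f(\bar x^j)-L(x,\bar y^j)$ and the convexity of $f$. □

## 5 Asymptotic Properties of the Algorithm

We first show that a power law for the regularized path forces one for the iterates, with an explicit change of constant. No smoothness beyond $C^1$ and no polyhedrality is needed. The case $\theta=1$ corresponds to Pazy's theorem [11]. The proof uses integral inequalities of the type introduced by Bénilan [3].

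**Theorem 5.1.** *Let $D^*=\emptyset$, and suppose that $z_\lambda/\lambda^\theta\to z^\infty$ as $\lambda\to\infty$ for some $\theta\in(0,1]$. Then every sequence generated by PEGM satisfies*
$$u^k/t_k^\theta\to\theta^{-\theta}z^\infty.$$

*Proof.* Put $Z=\theta^{-\theta}z^\infty$. For $\Lambda>0$ define the rescaled trajectory
$$U_\Lambda(a)=\Lambda^{-\theta}u^k\quad\text{when }t_k\le a\Lambda<t_{k+1}.$$
By (4.4), there is $B$ such that $\|U_\Lambda(a)\|\le B$ for $a\in[1,2]$ and large $\Lambda$.

Fix $\rho\ge1$ and take $\lambda=\rho\Lambda/\theta$, so that $\Lambda^{-\theta}z_\lambda\to\rho^\theta Z$. Sum (4.3), divide by $\Lambda^{2\theta}$ and use $\alpha_k\le s$. As $\Lambda\to\infty$, uniformly for $1\le a\le a'\le2$, we obtain
$$\|U_\Lambda(a')-\rho^\theta Z\|^2\le\|U_\Lambda(a)-\rho^\theta Z\|^2+2\theta\rho^{\theta-1}\int_a^{a'}\langle Z,U_\Lambda(\tau)-\rho^\theta Z\rangle\,d\tau+o(1). \tag{5.1}$$
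Expanding the squares gives
$$2\rho^\theta\langle Z,U_\Lambda(a)-U_\Lambda(a')\rangle\le B^2+2B\|Z\|+o(1).$$
Since $\rho$ can be arbitrarily large,
$$\langle Z,U_\Lambda(a)\rangle\le\langle Z,U_\Lambda(a')\rangle+o(1), \tag{5.2}$$
again uniformly for $1\le a\le a'\le2$.

Now use (5.1) with $\rho=1$, $a=1$ and $a'=1+\delta$, where $0<\delta<1$. By (5.2), the integral is at most $\delta\langle Z,U_\Lambda(1+\delta)-Z\rangle+o(1)$. Completing the square yields
$$\|U_\Lambda(1+\delta)-(1+\theta\delta)Z\|^2\le\|U_\Lambda(1)-Z\|^2+\theta^2\delta^2\|Z\|^2+o(1).$$
Let $e=\limsup_{\Lambda\to\infty}\|U_\Lambda(1)-Z\|$. We have $U_\Lambda(1+\delta)=(1+\delta)^\theta U_{(1+\delta)\Lambda}(1)$ and $(1+\delta)^\theta=1+\theta\delta+O(\delta^2)$. Therefore
$$(1+\delta)^\theta e\le\sqrt{e^2+\theta^2\delta^2\|Z\|^2}+O(\delta^2).$$
If $e>0$, this says that $\theta\delta e\le O(\delta^2)$, which fails for small $\delta$. So $e=0$, and the choice $\Lambda=t_k$ finishes the proof. □

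We can now prove the main result.

**Theorem 5.2.** *Let (CP) be smooth and satisfy (A), and let $N\in\{2,4,6,\dots\}\cup\{\infty\}$ be its order.*

(i) *If $N<\infty$, there is $y^\infty\in\mathbb R^m_+\setminus\{0\}$ such that, for every starting point and all parameters $s,\beta,\eta$,*
$$u^k/t_k^{(N-1)/(2N-1)}\to(0,y^\infty).$$
*Moreover, $\langle y^\infty,G(x)\rangle\ge0$ for all $x\in X$. For large $k$ the averages satisfy*
$$c\,t_k^{-1/(2N-1)}\le p^*-f(\tilde x^k)\le C\|G_+(\tilde x^k)\|^{1/N}\le C'\,t_k^{-1/(2N-1)}. \tag{5.3}$$

(ii) *If $N=\infty$, then for every starting point and all parameters,*
$$\|u^k\|=o(\sqrt{t_k}),\qquad\frac{\log\|y^k\|}{\log t_k}\to\frac12.$$

*Proof.* (i) Theorems 3.2 and 5.1 give the limit, with $\theta=(N-1)/(2N-1)$ and $y^\infty=\theta^{-\theta}b^*$.

The last two inequalities in (5.3) follow from (3.6) and the first part of (4.5). For the first inequality, apply (4.5) at a point of $X_0$ attaining $v(\tau t_k^{\theta-1}\mathbf 1)$, where $\tau\in(0,1)$. Since $R_k=O(t_k^\theta)$, we obtain
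$$p^*-f(\tilde x^k)\ge(c\,\tau^{1/N}-C\tau)\,t_k^{-1/(2N-1)}-C/t_k.$$
A small fixed $\tau$ gives the claim.

(ii) Lemma 2.2 and (4.4) give $R_k=o(\sqrt{t_k})$. It remains to bound $\|y^k\|$ from below. Put $\rho_k=(1+\|y^k\|)/t_k$. Then $\rho_k\to0$, and $G(\tilde x^k)\le\rho_k\mathbf 1$ by (4.5).

By Theorem 3.1 (ii), $v(t_k^{-1}\mathbf 1)\le p^*-t_k^{-1/4}$ for large $k$. Applying (4.5) at a point attaining this value shows that $f(\tilde x^k)<p^*$ for large $k$. So $\operatorname{dist}(\tilde x^k,S)\to0$ by Lemma 2.1.

Choose a subsequence that realizes $\liminf\log(1+\|y^k\|)/\log t_k$ and along which $\tilde x^k$ tends to some $\hat x\in S$. Apply Lemma 3.4 at $\hat x$ to $\tilde x^k$ and $\rho_k$, and insert the resulting point $x'$ in (4.5). Since $1/t_k\le\rho_k$, we get
$$\rho_k^\delta\le C\sqrt{t_k}\,\rho_k^{1-\delta}.$$
Thus $1+\|y^k\|\ge c\,t_k^{1-1/(2-4\delta)}$ for large $k$ in the subsequence. Let $\delta\downarrow0$. □

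**Corollary 5.1.** *Let (CP) be smooth and let $X$ be a polytope. Exactly one of the following occurs.*

(i) *A saddle point exists, and $u^k$ converges to one.*

(ii) *The program is feasible and has no saddle point, and $\log\|u^k\|/\log t_k$ converges to one of*
$$\frac13,\ \frac37,\ \frac5{11},\ \frac7{15},\ \dots,\ \frac12.$$

(iii) *The program is infeasible, and $u^k/t_k$ converges to a nonzero vector.*

*Proof.* Case (i) is Sun's theorem, and case (ii) follows from Theorem 5.2. In the infeasible case, the closed convex set $\{b\ge0\mid b\ge G(x)\text{ for some }x\in X\}$ has a nonzero element $b^*$ of least norm. The vector $G_+(x_\lambda)$ belongs to this set, and (2.1) gives $\|G_+(x_\lambda)\|^2\le\|b^*\|^2+O(1/\lambda)$. Hence $z_\lambda/\lambda\to(0,b^*)$, and Theorem 5.1 applies with $\theta=1$. □

**Remark 5.1.** Every listed exponent occurs. Take $X=[-1,1]$, $f(x)=x$ and $g_1(x)=x^N$ with $N$ even. For $N=2$, Theorem 5.1 gives $y^k\sim(3t_k/4)^{1/3}$. For $N=\infty$, take $g_1''(x)=e^{-1/x^2}$ with $g_1(0)=g_1'(0)=0$.

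**Remark 5.2.** The list of exponents depends on smoothness, polyhedrality and the existence of an optimal solution.

- Let $g_1(x)=|x|^p$ in the preceding example, with real $p>1$. Then (2.1) gives $y_\lambda\sim p^{-p/(2p-1)}\lambda^{(p-1)/(2p-1)}$. By Theorem 5.1, every exponent in $(0,1/2)$ occurs for $C^1$ data. Large noninteger $p$ shows that no finite degree of smoothness gives the whole list.
- The same exponents occur for the linear data $f=x_1$, $g_1=x_2$ on the nonpolyhedral set $X=\{|x_1|^p\le x_2\le1\}$.
- For $X=\mathbb R$, $f(x)=e^x$ and $g_1\equiv-1$, there is no optimal solution, and (4.4) gives $\|u^k\|=O(\log t_k)$.

**Remark 5.3.** The proof of Theorem 5.1 uses the algorithm only through (4.2), $\alpha_k\le s$ and $t_k\to\infty$. The exact proximal method of multipliers [13] satisfies (4.2) with $\bar u^k=u^{k+1}$ and $\eta=0$. With bounded nonsummable parameters, it therefore has the same limit $(0,y^\infty)$ as in Theorem 5.2 (i).

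The first gap, between $0$ and $1/3$, survives under much weaker smoothness.

**Theorem 5.3.** *Let (CP) satisfy (A), and let $\nabla f,\nabla g_1,\dots,\nabla g_m$ be locally Lipschitz. Then $R_k\ge c\,t_k^{1/3}$ for large $k$.*

*Proof.* By (4.4) it suffices to show that $\|y_\lambda\|^3\ge c\lambda$ for large $\lambda$. Otherwise, by Lemma 2.2, there is a sequence $\lambda\to\infty$ along which $\|y_\lambda\|^3/\lambda\to0$ and $x_\lambda\to\hat x\in S$.

Let $I'$ index the constraints active at $\hat x$, including the affine inequalities defining $X$. For $i\in I'$ put $a_i=\nabla g_i(\hat x)$ and $h_i(x)=g_i(x)-\langle a_i,x-\hat x\rangle\ge0$. Let
$$K'=\{d\mid\langle a_i,d\rangle\le0\ \ \forall i\in I'\},$$
and let $J$ consist of those $i\in I'$ for which $\langle a_i,\cdot\rangle$ vanishes on $K'$.

For $i\in J$, Farkas' lemma gives $a_i+\sum_{l\in I'}\pi_la_l=0$ with $\pi_l\ge0$. Therefore
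$$h_i(x_\lambda)\le g_i(x_\lambda)+\sum_{l\in I'}\pi_lg_l(x_\lambda)\le C\|y_\lambda\|/\lambda.$$
A nonnegative function with locally Lipschitz gradient satisfies $\|\nabla h_i\|^2\le Ch_i$ near a zero. Hence
$$\|y_\lambda\|\,\|\nabla h_i(x_\lambda)\|\to0,\qquad i\in J. \tag{5.4}$$

Since $\hat x$ has no multiplier, Farkas' lemma also gives $d\in K'$ with $\langle\nabla f(\hat x),d\rangle<0$. By adding small elements of $K'$, we can arrange that $\langle a_i,d\rangle<0$ for every $i\in I'\setminus J$. For large $\lambda$ in the sequence, $d$ is a feasible direction of $X$ at $x_\lambda$. Thus
$$0\le\Big\langle\nabla f(x_\lambda)+\frac{x_\lambda}\lambda,\,d\Big\rangle+\sum_{i=1}^m(y_\lambda)_i\langle\nabla g_i(x_\lambda),d\rangle.$$
In the sum, the terms with $i\notin I'$ are eventually zero, those with $i\in I'\setminus J$ are eventually nonpositive, and those with $i\in J$ tend to zero by (5.4). In the limit we obtain $\langle\nabla f(\hat x),d\rangle\ge0$, a contradiction. □

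**Corollary 5.2.** *Let $X$ be a polytope and let the gradients of the data be locally Lipschitz. Then either $u^k$ converges to a saddle point, or $D^*=\emptyset$ and $R_k\ge c\,k^{1/4}$ for large $k$. In particular, for all sufficiently large $k$,*
$$D^*\ne\emptyset\iff R_k\le k^{1/5}.$$

*Proof.* Let $D^*=\emptyset$. Then $R_k^3\ge ct_k$ for large $k$. For feasible programs this is Theorem 5.3. For infeasible ones it follows from the proof of Corollary 5.1 (iii), which needs only $C^1$ data.

On $D\cap\{\|y\|\le\rho\}$, the operator $T$ has Lipschitz constant $C(1+\rho)$. The trial points at any step $j\le k$ satisfy $\|y\|\le R_k+s\max_X\|G\|$. The backtracking rule therefore gives $\alpha_j\ge c/(1+R_k)$. Hence $t_k\ge ck/(1+R_k)$, and $R_k^4\ge ck$ for large $k$. □

Under the assumptions of Corollary 5.2, a run on a program without a saddle point passes a threshold $H$ within $O(H^4)$ iterations as $H\to\infty$. A fixed threshold can also be passed on a program whose saddle points are far away. The moving threshold $k^{1/5}$ gives the wrong answer only finitely often in either case, although the iteration after which it is correct depends on the program and the run.
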